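# A Single-Loop Proof of the Accelerated Rate for a Class of Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the problem $\min_{w\in\mathbb R^d}\max_{v\in\mathcal V} f(w)+\langle w,Av\rangle-h(v)$, where $f$ and $h$ are convex and $L$-smooth, and $A$ has full column rank and condition number $\kappa$. Song, Jiang and Ma proved that $\tilde O(\kappa\sqrt{L/\epsilon}\,\log\frac1\epsilon)$ first order oracle calls suffice to solve it. Their proof nests two accelerated methods and controls the error passed between them. We prove the same bound, under the same assumptions and for the same merit function, by repeating one explicit primal-dual step on a regularized problem. The proof consists of a one-step inequality and two consequences of an identity. It is self-contained and needs no subproblems, estimate sequences or restarts.

## 1 Introduction

### 1.1 Background

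Smooth convex minimization can be accelerated to $O(1/\sqrt\epsilon)$ gradient evaluations [12]. For bilinear convex concave minimax problems, the standard methods take $O(1/\epsilon)$ iterations [2, 3, 11], and this cannot be improved in general [13].

Song, Jiang and Ma [16] recovered acceleration for the class

$$\min_{w\in\mathbb R^d}\max_{v\in\mathcal V}\; f(w)+\langle w,Av\rangle-h(v),\tag{1}$$

where $\mathcal V\subset\mathbb R^n$ is nonempty, closed and convex, and $A\in\mathbb R^{d\times n}$ has full column rank. Their bound depends on the condition number of $A$, which is unbounded over the hard instances of [13]. The purpose of this paper is to give a short proof of their bound.

The first order oracle provides $\nabla f$, $\nabla h$, products with $A$ and $A^T$, and the Euclidean projection $\mathrm{Prj}$ onto $\mathcal V$. The extended oracle of [16] also provides products with $A^TA$, which we do not need.

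### 1.2 Formulation

As in [16], let

$$\mathcal X\doteq\mathbb R^d\times\mathcal V,\qquad x\doteq\begin{bmatrix}w\\ v\end{bmatrix},\qquad g(x)\doteq f(w)+h(v),\qquad Q\doteq\begin{bmatrix}0&A\\-A^T&0\end{bmatrix}.$$

The matrix $Q$ is skew-symmetric, so $\langle Q\xi,\xi\rangle=0$ for every $\xi$.

**Assumption 1.** The function $g$ is convex on $\mathcal X$, and $\nabla g$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 2.** We have $\sigma_{\min}^2I\preceq A^TA\preceq\sigma_{\max}^2I$ with $\sigma_{\min}>0$. We write $\kappa\doteq\sigma_{\max}/\sigma_{\min}$.

Given $x_0\in\mathcal X$ and $\epsilon>0$, we call $\tilde x\in\mathcal X$ an *$\epsilon$-accurate solution* if

$$g(\tilde x)-g(y)+\langle Qy,\tilde x-y\rangle\le\epsilon\|y-x_0\|^2\qquad\forall y\in\mathcal X.\tag{2}$$

This is exactly the guarantee of [16, Theorem 1], with $\epsilon=4L/k^2$ after $k$ outer iterations. The complexity statement there suppresses the factor $\|y-x_0\|^2$, but the factor is needed: if $f$ is linear with gradient outside the range of $A$, the left side of (2) is unbounded in $y$.

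The main result of [16], its Corollary 1, is that (2) can be attained with

$$\tilde O\Big(\kappa\sqrt{L/\epsilon}\,\log\frac1\epsilon\Big)\tag{3}$$

oracle calls, where $\tilde O$ hides logarithms of $\sigma_{\min}$, $\sigma_{\max}$ and $L$ only. It is attained there by the bilinear accelerated extragradient (BAXG) method. We prove (3), with explicit constants, by means of a simpler method. We do not assume that $\mathcal V$ is bounded or that (1) has a saddle point.

### 1.3 Technical Novelty

The proof in [16] has seven lemmas and two theorems. It builds one estimate sequence for an outer loop and reduces each outer step to a constrained quadratic problem. It then builds a second estimate sequence for that problem and converts the result into a relative error criterion. We replace this construction by three observations.

First, after $\epsilon\|x-x_0\|^2$ is added to $g$, condition (2) becomes a bound on the duality gap of the regularized problem. A linear rate for that problem is therefore enough.

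Second, the gap may be tested at any point. Since $w$ is unconstrained, we can shift the regularized solution in the direction $-A(v-v^*)$. This test point gives quadratic growth of order $\sigma_{\min}^2/L$ in $v$.

Third, this growth can take the place of strong convexity in a method with constant momentum. We pull the iterate slightly toward its running average, and we use as potential a *supremum over test points*. The potential then contracts at every step. To the best of our knowledge, this last argument is new.

### 1.4 Related Work

Table 1 lists the closest results. Those for $\mu$-strongly convex $f$ become relevant to (1) after regularization with $\mu$ of order $\epsilon$.

**Table 1.** Oracle complexities, with logarithmic factors omitted. The accuracy measures differ between papers; ours is that of [16].

| Work | Dual term | Structure | Complexity |
|---|---|---|---|
| Song, Jiang, Ma [16] | smooth, constrained | two accelerated loops | $\kappa\sqrt{L/\epsilon}$ |
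| Salim et al. [15] | linear, unconstrained | Chebyshev inner loop | $\kappa\sqrt{L/\mu}$ |
| Zhu et al. [19] | proximable | inexact proximal point, accelerated inner loop | $\kappa\sqrt{L/\epsilon}$ |
| Sadiev et al. [14] | proximable | one loop | $\kappa\sqrt{L/\mu}+\kappa^2$ |
| Li, Grigas [10] | proximable | two single-loop methods, one for each regime of $\kappa$ | $\kappa\sqrt{L/\mu}$ |
| **This paper** | smooth, constrained | one loop | $\kappa\sqrt{L/\epsilon}$ |

For smooth $h$ and $\mathcal V=\mathbb R^n$, the single-loop method of Kovalev, Gasnikov and Richtárik [9] also incurs a $\kappa^2$ term. Kovalev and Borodich [8] remove it by restarting a recursive sliding method. Li and Grigas [10] avoid inner loops, but use different algorithms and Lyapunov functions for $\kappa$ below and above $\sqrt{L/\mu}$. Our argument covers both regimes at once, and it accesses $h$ only through its gradient.

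Several of our ingredients are known.

- The primal-dual step is that of Chambolle and Pock [2], Condat [4] and Vũ [18]. Its interpretation through a block metric is due to He and Yuan [7].
- The averaging is Nesterov's acceleration in the form of [1]. It was combined with primal-dual steps in [3, 5]. Related damping terms occur in accelerated methods for strongly convex problems [9, 12].
- Lemma 2 is a version of Fercoq's growth bound [6, Proposition 11], stated there for equality constraints, for the smoothed gap of [17].
- A norm with dual weight of order $\sigma_{\min}^2/L$ is used in [8]. Regularization is a classical device, applied to a closely related problem in [19].

No result from these papers is assumed below.

### 1.5 Motivating Examples

Both examples of [16] have $h(v)=\langle b,v\rangle$. With $\mathcal V=\mathbb R^n$, problem (1) minimizes $f$ subject to $A^Tw=b$. With $\mathcal V=[-1,1]^n$, it minimizes $P(w)\doteq f(w)+\|A^Tw-b\|_1$. In the latter case, take $x_0=(w_0,0)$ and $y=(w,\operatorname{sign}(A^T\tilde w-b))$ in (2). This gives $P(\tilde w)-P(w)\le\epsilon(\|w-w_0\|^2+n)$ for every $w$.

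*Notations.* The norm $\|\cdot\|$ is Euclidean, and $\|\xi\|_M^2\doteq\langle M\xi,\xi\rangle$. The two blocks of $\xi\in\mathbb R^{d+n}$ are $\xi_w$ and $\xi_v$. Logarithms are natural.

## 2 Damped Primal-Dual Method

Define the regularized function, its smoothness constant and its gap by

$$\phi(x)\doteq g(x)+\epsilon\|x-x_0\|^2,\qquad \ell\doteq L+2\epsilon,\qquad G(x,y)\doteq\phi(x)-\phi(y)+\langle Qy,x-y\rangle.$$

Then (2) is equivalent to

$$G(\tilde x,y)\le\epsilon\|\tilde x-x_0\|^2\qquad\forall y\in\mathcal X.\tag{4}$$

For $x,z\in\mathcal X$, $\theta\in(0,1]$ and $\alpha,\beta>0$, define $(x^+,z^+)=\mathrm{Step}(x,z;\theta,\alpha,\beta)$ by

$$\begin{aligned}
u&=(1-\theta)z+\theta x,\qquad p=(1-\theta)x+\theta u,\\
z^+_w&=u_w-\tfrac\theta\alpha\big(\nabla_w\phi(p)+Au_v\big),\\
z^+_v&=\mathrm{Prj}\Big(u_v-\tfrac\theta\beta\big(\nabla_v\phi(p)-A^T(2z_w^+-u_w)\big)\Big),\\
x^+&=(1-\theta)x+\theta z^+.
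\end{aligned}\tag{5}$$

The points $u,p,z^+,x^+$ all lie in $\mathcal X$. One step uses each of $\nabla f$, $\nabla h$, $A$, $A^T$ and $\mathrm{Prj}$ once.

**Lemma 1.** *Suppose that*

$$M\doteq\begin{bmatrix}\alpha I&-\theta A\\-\theta A^T&\beta I\end{bmatrix}\succeq\ell\theta^2I.$$

*Then for all $y\in\mathcal X$,*

$$G(x^+,y)+\tfrac12\|z^+-y\|_M^2\le(1-\theta)\Big(G(x,y)+\tfrac12\|z-y\|_M^2\Big)+\tfrac\theta2\|x-y\|_M^2.$$

*Proof.* See Section A.1. ∎

The method takes one step with $\theta=1$, which removes any dependence on the initial gap. It then keeps its parameters fixed.

**Algorithm 1** (Damped Primal-Dual Method)

1. **Input:** $x_0\in\mathcal X$, $\epsilon>0$ and an integer $K\ge1$.
2. Set $(x_1,z_1)=\mathrm{Step}(x_0,x_0;\,1,\,\ell+\sigma_{\max},\,\ell+\sigma_{\max})$. Note that $x_1=z_1$.
3. Set
$$\theta=\frac1{9\kappa}\sqrt{\frac\epsilon\ell},\qquad\alpha=\frac\epsilon4,\qquad\beta=\frac\epsilon4+\frac{\sigma_{\min}^2}{16\ell}.$$
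4. For $k=1,\dots,K-1$, set $(x_{k+1},z_{k+1})=\mathrm{Step}(x_k,z_k;\theta,\alpha,\beta)$.
5. **Return** $x_K$.

From now on, $\theta,\alpha,\beta$ and $M$ refer to the parameters in line 3. Young's inequality gives

$$2\theta|\langle\xi_w,A\xi_v\rangle|\le\frac29\sqrt{\frac\epsilon\ell}\,\sigma_{\min}\|\xi_w\|\|\xi_v\|\le\frac{16\epsilon}{81}\|\xi_w\|^2+\frac{\sigma_{\min}^2}{16\ell}\|\xi_v\|^2.$$

Since $\ell\theta^2\le\epsilon/81$ and $17/81<1/4$, it follows that

$$\ell\theta^2\|\xi\|^2\le\|\xi\|_M^2\le\frac\epsilon2\|\xi\|^2+\frac{\sigma_{\min}^2}{8\ell}\|\xi_v\|^2\qquad\forall\xi\in\mathbb R^{d+n}.\tag{6}$$

In particular, Lemma 1 applies to every step in line 4.

## 3 Solving the Regularized Problem

The operator $F\doteq\nabla\phi+Q$ is Lipschitz and $2\epsilon$-strongly monotone on $\mathcal X$. For small $\tau>0$, the map that sends $x$ to the projection of $x-\tau F(x)$ onto $\mathcal X$ is therefore a contraction. Its fixed point $x^*$ satisfies

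$$\langle\nabla\phi(x^*)+Qx^*,\,x-x^*\rangle\ge0\qquad\forall x\in\mathcal X.\tag{7}$$

By (7) and the strong convexity of $\phi$,

$$D(x)\doteq G(x,x^*)\ge\epsilon\|x-x^*\|^2\qquad\forall x\in\mathcal X.\tag{8}$$

The definitions give $G(x,y)-D(x)+D(y)=\langle Q(y-x^*),x-y\rangle$. Since $Q$ is skew-symmetric, this is the identity

$$G(x,y)=D(x)-D(y)+\langle Q(y-x^*),\,x-x^*\rangle.\tag{9}$$

It yields both a lower and an upper bound on the gap.

**Lemma 2.** *For every $x\in\mathcal X$ there is a $y\in\mathcal X$ such that*

$$G(x,y)-\|y-x^*\|_M^2\ge2\|x-x^*\|_M^2.$$

*Proof.* See Section B.1. ∎

**Lemma 3.** *Let $C\doteq1+\sigma_{\max}^2/(4\epsilon^2)$. Then $G(x,y)\le C\,D(x)$ for all $x,y\in\mathcal X$.*

*Proof.* See Section B.2. ∎

The three lemmas combine into a linear rate.

**Theorem 1** (Linear Convergence of Algorithm 1). *For all $k\ge1$,*

$$D(x_k)\le\tfrac32\,C\,(1-\theta/2)^{k-1}D(x_1).$$

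*Proof.* Define

$$\Phi_k\doteq\sup_{y\in\mathcal X}\Big\{G(x_k,y)+\tfrac12\|z_k-y\|_M^2-\|y-x^*\|_M^2\Big\}.$$

The choice $y=x^*$ gives $\Phi_k\ge D(x_k)$, and Lemma 2 gives $\Phi_k\ge2\|x_k-x^*\|_M^2$. We also have, for every $y$,

$$\tfrac12\|x_k-y\|_M^2-\|y-x^*\|_M^2\le\|x_k-x^*\|_M^2.\tag{10}$$

Since $z_1=x_1$, inequality (10) and Lemma 3 give $\Phi_1\le CD(x_1)+\|x_1-x^*\|_M^2$. By Lemmas 2 and 3, the last term is at most $\frac12CD(x_1)$. Hence $\Phi_1\le\frac32CD(x_1)$.

Now subtract $\|y-x^*\|_M^2$ from both sides of Lemma 1, apply (10), and take the supremum over $y$. We obtain

$$\Phi_{k+1}\le(1-\theta)\Phi_k+\theta\|x_k-x^*\|_M^2\le(1-\theta/2)\,\Phi_k.$$

The theorem follows by induction. ∎

We can now deduce the main result.

**Corollary 1.** *Under Assumptions 1 and 2, for any $x_0\in\mathcal X$ and $\epsilon>0$, Algorithm 1 with*

$$K=1+\left\lceil90\,\frac{\sigma_{\max}}{\sigma_{\min}}\sqrt{2+\frac L\epsilon}\;\log\Big(2+\frac{L+\sigma_{\max}}\epsilon\Big)\right\rceil$$

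*returns a point that satisfies (2). It uses each of $\nabla f$, $\nabla h$, $A$, $A^T$ and $\mathrm{Prj}$ exactly $K$ times. In particular, the bound (3) holds.*

*Proof.* Let $R\doteq\|x_0-x^*\|$ and $\Lambda\doteq(\ell+\sigma_{\max})/\epsilon$. Then $1\le C\le\Lambda^2/4$ and $K-1\ge\frac{10}\theta\log\Lambda$.

For the step in line 2, the matrix of Lemma 1 lies between $\ell I$ and $(\ell+2\sigma_{\max})I$. Applying that lemma with $y=x^*$ gives

$$D(x_1)\le\tfrac12(\ell+2\sigma_{\max})R^2\le\Lambda\epsilon R^2.$$

So by Theorem 1,

$$CD(x_K)\le\tfrac3{32}\,\Lambda^5e^{-\theta(K-1)/2}\,\epsilon R^2\le\tfrac14\epsilon R^2.$$

By (8), this implies $\|x_K-x^*\|\le R/2$, and hence $\|x_K-x_0\|\ge R/2$. Lemma 3 now gives

$$G(x_K,y)\le\tfrac14\epsilon R^2\le\epsilon\|x_K-x_0\|^2\qquad\forall y\in\mathcal X.$$

This is (4), which is equivalent to (2). ∎

**Remark 1.** The accuracy need not be known in advance. Run Algorithm 1 from the same $x_0$ with $\epsilon=4L,L,L/4,\dots$. The costs grow geometrically, so the total is within a constant factor of the last run.

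**Remark 2.** Corollary 1, like the main result of [16], bounds the total number of oracle calls. BAXG has the further feature that only its outer iterations evaluate $\nabla g$, whereas Algorithm 1 evaluates $\nabla g$ at every step. We make no claim about the iterates of BAXG itself.

## 4 Conclusion and Future Work

We have derived the accelerated rate of Song, Jiang and Ma from a single primal-dual recursion. The rank assumption enters the convergence argument through one choice of test point, and a supremum over test points turns that choice into a contraction. It would be interesting to know whether an equally short argument can remove the multiplicative logarithm, or can separate gradient evaluations from matrix products as in [8].

## A Proof for Section 2

### A.1 Proof of Lemma 1

Here $\theta,\alpha,\beta$ are any parameters that satisfy the hypothesis of the lemma. The vector $r\doteq\theta(\nabla\phi(p)+Qz^+)+M(z^+-u)$ has blocks

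$$\begin{aligned}
r_w&=\theta\big(\nabla_w\phi(p)+Au_v\big)+\alpha(z_w^+-u_w),\\
r_v&=\theta\big(\nabla_v\phi(p)-A^T(2z_w^+-u_w)\big)+\beta(z_v^+-u_v).
\end{aligned}$$

So (5) says that $r_w=0$ and $z_v^+=\mathrm{Prj}(z_v^+-r_v/\beta)$. Hence $\langle r,z^+-y\rangle\le0$ for all $y\in\mathcal X$.

Fix $y$ and let $s\doteq\nabla\phi(p)+Qy$. Since $\langle Qz^+,z^+-y\rangle=\langle Qy,z^+-y\rangle$, we get

$$\begin{aligned}
\theta\langle s,z^+-y\rangle&\le\langle M(u-z^+),z^+-y\rangle\\
&=\tfrac12\|u-y\|_M^2-\tfrac12\|z^+-y\|_M^2-\tfrac12\|z^+-u\|_M^2.
\end{aligned}\tag{11}$$

The function $G(\cdot,y)$ is convex and $\ell$-smooth on $\mathcal X$, and its tangent at $p$ is $\lambda(\xi)\doteq G(p,y)+\langle s,\xi-p\rangle$. Convexity gives $\lambda(x)\le G(x,y)$ and $\lambda(y)\le G(y,y)=0$. Using $x^+-p=\theta(z^+-u)$, then $M\succeq\ell\theta^2I$, and then (11), we obtain

$$\begin{aligned}
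G(x^+,y)&\le\lambda(x^+)+\tfrac{\ell\theta^2}2\|z^+-u\|^2\\
&\le(1-\theta)\lambda(x)+\theta\lambda(y)+\theta\langle s,z^+-y\rangle+\tfrac12\|z^+-u\|_M^2\\
&\le(1-\theta)G(x,y)+\tfrac12\|u-y\|_M^2-\tfrac12\|z^+-y\|_M^2.
\end{aligned}$$

Finally, $\|u-y\|_M^2\le(1-\theta)\|z-y\|_M^2+\theta\|x-y\|_M^2$ by convexity. ∎

## B Proof for Section 3

### B.1 Proof of Lemma 2

Let

$$t\doteq\frac1{2\ell}A(x_v-x_v^*),\qquad y\doteq(x_w^*-t,\;x_v^*)\in\mathcal X.$$

Since $w$ is unconstrained, (7) shows that the $w$-block of $\nabla D(x^*)=\nabla\phi(x^*)+Qx^*$ vanishes. The function $D$ is $\ell$-smooth and $D(x^*)=0$, so $D(y)\le\frac\ell2\|t\|^2$. Moreover,

$$\|y-x^*\|_M^2=\alpha\|t\|^2\le\tfrac\ell2\|t\|^2,\qquad\langle Q(y-x^*),x-x^*\rangle=\langle A^Tt,\,x_v-x_v^*\rangle=2\ell\|t\|^2.$$

Substitute these into (9), and then use (8), Assumption 2 and (6):

$$\begin{aligned}
G(x,y)-\|y-x^*\|_M^2&\ge D(x)+\ell\|t\|^2\\
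&\ge\epsilon\|x-x^*\|^2+\frac{\sigma_{\min}^2}{4\ell}\|x_v-x_v^*\|^2\;\ge\;2\|x-x^*\|_M^2.\qquad∎
\end{aligned}$$

### B.2 Proof of Lemma 3

By (9), (8) and $\|Q\|\le\sigma_{\max}$,

$$\begin{aligned}
G(x,y)&\le D(x)-\epsilon\|y-x^*\|^2+\sigma_{\max}\|y-x^*\|\,\|x-x^*\|\\
&\le D(x)+\frac{\sigma_{\max}^2}{4\epsilon}\|x-x^*\|^2\;\le\;C\,D(x).
\end{aligned}$$

The second inequality maximizes over $\|y-x^*\|$, and the third uses (8) again. ∎
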